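# Two Parallel Flights under the Markov Chain Choice Model Can Simulate Any Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman and Topaloglu (2017) prove that protection levels are optimal on a single flight under the Markov chain choice model. We study how much of this structure can survive with more resources. With one resource and arbitrary consumption, the capacities at which the choice based linear program keeps a product open form an interval. With two parallel flights, they can form any pattern that a circuit computes. Given a Boolean circuit $f$, we construct in polynomial time an instance in which a designated product is open with $x$ additional seats on the first flight if and only if $f(x)=1$. The second flight carries a single product. This characterizes the opening patterns up to a polynomial change in size, and makes it coNP-complete to decide whether a product stays open over a range of integer capacities. The optimal policy of the stochastic problem follows the same pattern once the horizon and the capacities are scaled up. The results concern exact optimality, and all data are encoded in binary.

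---

A protection level describes the availability of a product by one number. The product is offered when the remaining capacity is at least this number. Feldman and Topaloglu (2017, Theorem 5) show that such a policy is optimal under the Markov chain choice model when every sale uses one unit of a single resource. For networks, they show that the choice based linear program has a compact reformulation and an optimal solution supported on nested subsets (their Theorems 7 and 9). These network results hold for a fixed capacity vector. They leave open how the offered subsets change with the capacities. Since the linear program remains tractable and its solutions remain nested, one may hope for switching curves, or at least for a small number of thresholds per product.

In this paper, we show that no such description exists, even after the smallest possible extension of the single flight problem. We add a second flight, put one product on it, and hold its capacity fixed. The availability of a product on the first flight, as a function of the number of seats on that flight, can then be the truth table of any given circuit.

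**Contributions.** We call a product *open* if every optimal solution of the choice based linear program offers it with probability one, and *closed* if every optimal solution offers it with probability zero.

First, we record what is true for one resource when products consume arbitrary nonnegative amounts. The capacities at which a product is open form an interval (Theorem 2), so two thresholds suffice.

Second, we give our main result. For any circuit $f$ on $k$ bits, we construct an instance with two parallel flights and $2^k$ consecutive integer capacities for the first flight. At the capacity with index $x$, a designated product is open if $f(x)=1$ and closed if $f(x)=0$ (Theorem 6). The construction takes polynomial time, the Markov chain is acyclic, and all revenues lie in $[1,3]$. Conversely, the reformulation of Feldman and Topaloglu shows that every opening pattern has a small circuit. Thus, efficient computability is the only general restriction on these patterns. It also follows that deciding whether a product is open throughout a range of integer capacities is coNP-complete (Corollary 7).

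Third, we show that the phenomenon is not an artifact of the deterministic approximation. If the horizon and the capacities are multiplied by a sufficiently large integer, for which polynomially many digits suffice, then every optimal policy of the dynamic program follows the same truth table at the scaled capacities (Theorem 9).

**Related Literature.** The Markov chain choice model is used by Zhang and Cooper (2005) in their study of parallel flights and is developed by Blanchet et al. (2016). The choice based linear program is due to Gallego et al. (2004) and Liu and van Ryzin (2008). The latter paper extends the efficient sets of Talluri and van Ryzin (2004) to networks. Chen et al. (2010) obtain monotone switching curves for two flights when the airline assigns flexible customers to a flight. Our results rule out an analogue under Markov chain choice.

Parametric linear programs can have exponentially many breakpoints (Murty 1980). The closest hardness result that we know is by Disser and Skutella (2019), who show that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc. Fearnley and Savani (2015) simulate circuits along the pivots of the simplex method on Markov decision processes. These constructions do not cover our setting, where the only decision at a state is to stop or continue and there are just two side constraints. Furthermore, we prescribe the optimal decision at every integer parameter value in a range.

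Our proofs borrow several ideas. The convexity behind Theorem 2 is classical in optimal stopping (Arrow et al. 1949). We work with monotone ReLU networks, a subclass of the input convex networks of Amos et al. (2017). Bakaev et al. (2025) show that this class is quite restricted and cannot even compute the maximum of two inputs. Repeated folding of the input space appears in Ben-Tal and Nemirovski (2001) and Montúfar et al. (2014). Carrying each Boolean value together with its negation is the device of Goldschlager (1977). For the dynamic program, we use re-solving, as in Reiman and Wang (2008) and Jasin and Kumar (2012), together with the Ornstein coupling (see Lindvall 1992). The main new step is a monotone network that recovers the exact number of seats from the optimal bid prices.

**Organization.** Section 1 sets up the model, and Section 2 treats one resource. Section 3 embeds monotone networks into two flights. Section 4 builds the network that reads the capacity. Section 5 proves the main result, and Section 6 transfers it to the optimal policy. Section 7 concludes.

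## 1 Markov Chain Choice Model and Bid Prices

Let $N$ be the set of products. In each period, a customer with first choice $j$ arrives with probability $\lambda_j>0$, where $\sum_j\lambda_j\le 1$. She buys the first offered product that she visits. From a product $j$ that is not offered, she moves to product $i$ with probability $\rho_{j,i}$ and leaves with probability $\rho_{j,0}=1-\sum_{i\in N}\rho_{j,i}>0$. When $S$ is offered, the purchase probabilities $P_{j,S}$ and the expected numbers of unsuccessful visits $R_{j,S}$ are the unique, and nonnegative, solution to

$$P_{j,S}+R_{j,S}=\lambda_j+\sum_{i\in N}\rho_{i,j}R_{i,S}\ \ \forall j\in N,\qquad P_{j,S}=0\ \ \forall j\notin S,\qquad R_{j,S}=0\ \ \forall j\in S. \tag{Balance}$$

A sale of product $j$ earns $r_j$ and consumes the resource vector $a_j\in\mathbb R^m_+$. With $T$ periods and capacities $c\in\mathbb R^m_+$, the choice based linear program is

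$$\max_{u\ge0}\Big\{T\sum_{S\subset N}\sum_{j\in N} r_jP_{j,S}\,u_S\ :\ T\sum_{S\subset N}\sum_{j\in N}a_jP_{j,S}\,u_S\le c,\ \ \sum_{S\subset N}u_S=1\Big\}. \tag{Choice Based}$$

In a *two flight instance*, $m=2$ and each $a_j$ is one of the unit vectors $e_1,e_2$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$, and $\|\cdot\|$ is the maximum norm. Circuits have fan-in two, and we identify their $k$ input bits with an integer in $\{0,\dots,2^k-1\}$.

For a vector $\eta\in\mathbb R^m$ of bid prices, let $v(\eta)$ be the solution to $v_j=\max\{r_j-a_j\cdot\eta,\ \sum_{i\in N}\rho_{j,i}v_i\}$ for all $j\in N$. The right side is a contraction in $v$. Its iterates starting from zero are convex in $\eta$, so each $v_j(\eta)$ is convex. Define the convex functions

$$d_j(\eta)=\sum_{i\in N}\rho_{j,i}v_i(\eta)-(r_j-a_j\cdot\eta),\qquad G(\eta)=\sum_{j\in N}\lambda_jv_j(\eta).$$

We have $v_j=r_j-a_j\cdot\eta+d_j^+$ and $v_j=\sum_i\rho_{j,i}v_i+d_j^-$. Multiplying the Balance equations by $v_j$ and adding, as in the proof of Theorem 2 of Feldman and Topaloglu (2017), gives

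$$\ell(S,\eta):=G(\eta)-\sum_{j\in N}P_{j,S}(r_j-a_j\cdot\eta)=\sum_{j\in S}P_{j,S}\,d_j(\eta)^++\sum_{j\notin S}R_{j,S}\,d_j(\eta)^-. \tag{Loss}$$

The coefficient of the term for product $j$ on the right is at least $\lambda_j$. Hence $\ell(S,\eta)\ge0$, with equality exactly when $S$ contains every $j$ with $d_j(\eta)<0$ and no $j$ with $d_j(\eta)>0$.

The dual of the Choice Based linear program is therefore $\min_{\eta\ge0}\{c\cdot\eta+TG(\eta)\}$, and $T\ell(S,\eta)$ is the slack of the dual constraint for $u_S$. We call a minimizer an *optimal bid price*. The next lemma reads the status of a product from the sign of $d_j$.

**Lemma 1** *Product $j$ is open if and only if $d_j(\eta)<0$ for some optimal bid price $\eta$. If $d_j(\eta)>0$ for some optimal bid price $\eta$, then product $j$ is closed.*

*Proof.* By complementary slackness, optimal solutions only use subsets with $\ell(S,\eta)=0$. This proves both sufficient conditions. Now let $j$ be open. A linear program with an optimal solution has a strictly complementary pair of optimal solutions (Goldman and Tucker 1956). Thus, there are optimal $u$ and $\eta$ such that $u_S>0$ whenever $\ell(S,\eta)=0$. In particular, $u$ uses the subset $\{i:d_i(\eta)<0\}$, which must then contain $j$. □

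## 2 Single Resource Revenue Management

The next theorem shows that one resource always leads to a simple pattern, whatever the products consume.

**Theorem 2** *If $m=1$ and $T$ is fixed, then the capacities at which a given product is open form an interval.*

*Proof.* Let $c<c'<c''$, with product $j$ open at $c$ and $c''$. By Lemma 1, there are corresponding optimal bid prices with $d_j(\eta)<0$ and $d_j(\eta'')<0$. Let $\eta'$ be optimal at $c'$. Adding the inequalities that express the optimality of $\eta$ and $\eta'$ gives $(c-c')(\eta-\eta')\le0$, so $\eta\ge\eta'$. Similarly, $\eta'\ge\eta''$. By convexity, $d_j(\eta')<0$, so $j$ is open at $c'$. □

With two resources, the region $\{\eta:d_j(\eta)<0\}$ is still convex. However, as one capacity changes, the optimal bid price can travel along the boundary of this region and cross it many times. In the rest of the paper, we control these crossings.

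## 3 Embedding Monotone Networks

A *network* has an input $y\in\mathbb R^2$ and gates $1,\dots,n$. Gate $g$ outputs $h_g(y)^+$, where

$$h_g(y)=b_g+\alpha_g\,y_1+\beta_g\,y_2+\sum_{i<g}w_{g,i}\,h_i(y)^+ .$$

The coefficients are rational, with $\alpha_g>0$, $\beta_g\ge0$ and $w_{g,i}\ge0$. Each $h_g$ is convex. In the next lemma, we turn each gate into a product.

**Lemma 3** *Given a network, rational weights $\mu_g\in(0,1]$ and positive integers $k$ and $B$, we can construct a two flight instance with products $1,\dots,n+2$, a horizon $T$ divisible by $2^{k+2}$, and positive rationals $\tau,\kappa_1,\dots,\kappa_n$ with the following properties. The time is polynomial in $k$ and the length of the input.*

*(i) Only product $n+2$ uses the second flight. The chain is acyclic, the revenues lie in $[1,3]$, $\sum_j\lambda_j\le 3/4$, and $\lambda_{n+1},\lambda_{n+2}\ge1/8$.*

*(ii) For $\|y\|\le 2B$, the vector $\eta(y)=(1+\tau y_1,\ 1+\tau y_1-\tau y_2)$ lies in $[1/2,3/2]^2$. At this vector, $d_{n+1},d_{n+2}\le-1/2$ and $d_g=\tau\kappa_gh_g(y)$ for every gate $g$.*

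*(iii) For $p\in\mathbb R^2$, let $c(p)=\big(\frac T2-\frac{p_1+p_2}{3},\ \frac T4+\frac{p_2-1}{3}\big)$. For $\|y\|\le2B$, up to a term that does not depend on $y$,*

$$c(p)\cdot\eta(y)+TG(\eta(y))=\frac\tau3\Big\{\sum_{g=1}^n\mu_gh_g(y)^+-p\cdot y\Big\}.$$

*Proof.* Choose an integer $W\ge4(1+|b_g|+\alpha_g+\beta_g+\sum_iw_{g,i})$ for all $g$. Set $\kappa_g=W^{-g}$, $\tau=1/(8B)$ and $T=2^{k+2}nW^n$. Products $n+1$ and $n+2$ have revenue 2, and a customer who finds either one unavailable leaves. For each gate $g$, set

$$\rho_{g,0}=\kappa_g\alpha_g,\qquad \rho_{g,n+2}=\kappa_g\beta_g,\qquad \rho_{g,i}=\kappa_gw_{g,i}/\kappa_i\quad\forall i<g.$$

These probabilities add up to at most $1/4$. Assign the remaining probability to $\rho_{g,n+1}$. Define the revenues recursively by

$$r_g-1=\sum_{j\in N}\rho_{g,j}(r_j-1)-\tau\kappa_gb_g.$$

Since $\rho_{g,n+1}\ge3/4$ and $|\tau\kappa_gb_g|\le1/4$, induction gives $r_g-1\in[1/2,3/2]$. Finally, set

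$$\lambda_g=\frac{\mu_g}{3T\kappa_g},\qquad \lambda_{n+1}=\frac12-\sum_{g=1}^n\lambda_g,\qquad \lambda_{n+2}=\frac14-\frac1{3T}.$$

We have $\sum_{g\le n}\lambda_g\le1/12$, so (i) holds.

The choice of $\tau$ gives $\eta=\eta(y)\in[1/2,3/2]^2$. Therefore, $d_{n+1}=\eta_1-2$ and $d_{n+2}=\eta_2-2$ are at most $-1/2$. Substituting $v_j=r_j-a_j\cdot\eta+d_j^+$ into the definition of $d_g$ yields

$$\begin{aligned}d_g&=\sum_{j\in N}\rho_{g,j}r_j-r_g+\rho_{g,0}\,\eta_1+\rho_{g,n+2}(\eta_1-\eta_2)+\sum_{i<g}\rho_{g,i}\,d_i^+\\&=\tau\kappa_g(b_g+\alpha_gy_1+\beta_gy_2)+\sum_{i<g}\frac{\kappa_g}{\kappa_i}w_{g,i}\,d_i^+ ,\end{aligned}$$

and (ii) follows by induction on $g$. The same substitution in $G$ gives

$$c(p)\cdot\eta+TG(\eta)=T\sum_{j\in N}\lambda_jr_j-\frac{p_1+p_2}{3}\,\eta_1+\frac{p_2}{3}\,\eta_2+\frac\tau3\sum_{g=1}^n\mu_gh_g(y)^+ .$$

The two middle terms add up to $-p_1/3-\tau\,(p\cdot y)/3$, which proves (iii). □

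## 4 Reading the Capacity with a Network

Fix $k\ge1$, and let $K=2k+2$ and $B=4^K$. For $x=0,\dots,2^k-1$, define the row vector

$$p^x=\big(3(2^k-x)-1,\ 1\big),\qquad\text{so that}\qquad c(p^x)=\big(T/2-2^k+x,\ T/4\big).$$

By Lemma 3, the capacity enters the dual only through the linear term $p^x\cdot y$. We want a network whose gates reveal $x$ at the resulting minimizer. We begin by encoding $x$ through a variant of the Euclidean algorithm.

For an integer $j$, let $J_j$ be the invertible matrix with rows $(4^j,1)$ and $(4^{j+1},1)$, where the row with the even exponent comes first. Call a pair $p$ of positive integers *admissible* if 3 divides $p_1+p_2$ but not $p_2$. In this case, $p_1\not\equiv p_2 \pmod 3$, so $p_1/p_2$ is not an integer power of 4. The *digit* of $p$ is the integer $j$ with $4^j<p_1/p_2<4^{j+1}$. The *successor* of $p$ is

$$p'=\max\{1,4^{-j}\}\,\big(4^{j+1}p_2-p_1,\ \ p_1-4^jp_2\big),$$

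with the two entries swapped if $j$ is odd.

The entries of $p'$ are positive integers congruent to $\pm(p_1-p_2)$ modulo 3, so $p'$ is admissible. Their sum is $3\max\{4^j,1\}\,p_2\le3(p_1+p_2)$. Direct multiplication shows that $p'J_j$ is a positive multiple of $p$. Since $p^x$ is admissible, we can iterate this map. The next lemma shows that $k+1$ digits determine $x$.

**Lemma 4** *Let $j_0,\dots,j_k$ be the digits of $p^x$ and of its first $k$ successors, and let $J^x=J_{j_k}\cdots J_{j_0}$. Then $-K\le j_t<K$ for all $t$, and $p^x=\pi J^x$ for a strictly positive vector $\pi$. Furthermore, $x$ can be computed from these digits in time polynomial in $k$.*

*Proof.* The entries of each of the $k+1$ pairs add up to at most $3^{k+1}2^k\le4^K$, which bounds the digits. The existence of $\pi$ follows by applying the relation between $p'J_j$ and $p$ repeatedly.

As $\pi$ ranges over the positive vectors, the ratio of the entries of $\pi J^x$ ranges over an interval $I$. Its endpoints are the ratios in the two rows of $J^x$. Multiplication by $J_j$ sends a ratio $\sigma$ to $4^j(\sigma+4)/(\sigma+1)$, after replacing $\sigma$ by $1/\sigma$ if $j$ is odd. In logarithmic coordinates, the image of this map has length $\ln4$, and its derivative has absolute value

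$$\frac{3\sigma}{(\sigma+4)(\sigma+1)}\le\frac13 .$$

Thus, $I$ has logarithmic length at most $3^{-k}\ln4<2^{-k}$. The ratios of $p^0,\dots,p^{2^k-1}$ are less than $3\cdot2^k$ and differ by at least 3, so their logarithms differ by more than $2^{-k}$. Hence $x$ is the only index in $\{0,\dots,2^k-1\}$ with $3(2^k-x)-1\in I$, and we can find it from the endpoints of $I$. □

In the next lemma, we build a network that exposes these digits and feeds them to a circuit.

**Lemma 5** *Given a circuit $f$ on $k$ bits, we can construct in polynomial time an integer $M\ge2$ and a network with two terminal gates and a further gate $\star$ such that the following holds. For each $x\in\{0,\dots,2^k-1\}$, there is a point $y^x$ with $\|y^x\|\le B$ and these properties.*

*(i) We have $h_g(y^x)=0$ for the terminal gates and $|h_g(y^x)|\ge1/10$ for all other gates. Furthermore, $h_\star(y^x)<0$ if and only if $f(x)=1$.*

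*(ii) Every $h_g$ is affine near $y^x$. The gradients for the terminal gates are the rows of $A^x=M^{k+1}J^x$.*

*Proof.* By Lemma 4, we can construct in polynomial time a circuit that takes the bits $\mathbf 1(j_t=j)$, for $0\le t\le k$ and $-K\le j<K$, and returns $f(x)$. Let $s$ be its number of gates. Set $\varepsilon=5^{-s}/10$ and $M=2B^4/\varepsilon$.

Call a function *available* if it is a constant plus a nonnegative combination of $y_1$, $y_2$ and the outputs of the gates built so far. An available function with a positive coefficient on $y_1$ can serve as $h_g$ for a new gate.

*Step 1: Folding the plane.* Define $L_j(y)=4^j(y_1-j+\frac43)+y_2$ and $\omega^j=(j,-4^{j+1}/3)$. Then $L_j(\omega^j)=L_{j+1}(\omega^j)=0$, and

$$L_{j+1}(y)-L_j(y)=3\cdot4^j(y_1-j),\qquad L_{j+2}(y)-L_j(y)=15\cdot4^j\big(y_1-j-\tfrac45\big). \tag{Increments}$$

With sums over $-K\le j\le K-2$, define the map $\Phi:\mathbb R^2\to\mathbb R^2$ by

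$$\begin{aligned}\Phi_1(y)&=M\Big\{L_{-K}(y)+\sum_{j\text{ even}}15\cdot4^j\big(y_1-j-\tfrac45\big)^+\Big\},\\ \Phi_2(y)&=M\Big\{L_{-K+1}(y)+\sum_{j\text{ odd}}15\cdot4^j\big(y_1-j-\tfrac45\big)^+\Big\}.\end{aligned}$$

Suppose that $-K\le l<K$ and $|y_1-l|<1/5$ for an integer $l$. The positive terms in the sums are those with $j\le l-1$. Since $K$ is even, the expressions in braces telescope to $L_l$ and $L_{l+1}$, with the even index first. Therefore,

$$\Phi(y)=MJ_l\,(y-\omega^l)\qquad\text{whenever }\|y-\omega^l\|<1/5. \tag{Fold}$$

Let $\Phi^t$ be the $t$-th iterate of $\Phi$, with $\Phi^0(y)=y$. For $t=0,\dots,k$ in turn, add the gates $\Phi^t_1(y)-j-\frac45$ for $-K\le j\le K-2$. By induction, these are valid gates, and after adding them both coordinates of $\Phi^{t+1}$ are available with a positive coefficient on $y_1$. The terminal gates are $\Phi_1^{k+1}$ and $\Phi_2^{k+1}$. No gate will use their outputs.

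*Step 2: Choosing the points.* Let $j_0,\dots,j_k$ be the digits for $x$. Set

$$z^{k+1}=0,\qquad z^t=\omega^{j_t}+M^{-1}J_{j_t}^{-1}z^{t+1}\quad\text{for }t=k,\dots,0,\qquad y^x=z^0.$$

For $-K\le j<K$, we have $\|\omega^j\|\le B/3$. The absolute row sums of $J_j^{-1}$ are $2/(3\cdot 4^j)$ and $5/3$, both at most $B$. Backward induction gives $\|z^t-\omega^{j_t}\|\le B^2/M\le1/10$ and $\|z^t\|\le B$.

By the Fold equation, $\Phi^t(y^x)=z^t$ for all $t$. Hence the terminal gates vanish at $y^x$ and have gradient matrix $A^x$. For $t\le k$, the coordinate $z^t_1$ is within $1/10$ of an integer, so the other gates of Step 1 satisfy $|h_g(y^x)|\ge1/10$.

*Step 3: Detecting the digits.* For $0\le t\le k$ and $-K\le j<K$, add the gate

$$1+B\,(L_j+L_{j+1})(\Phi^t(y)).$$

Consider $-K\le l<K$. By the Increments equations, $L_j(\omega^l)$ is zero for $j\in\{l,l+1\}$ and at most $-3/B$ for all other $j\in\{-K,\dots,K\}$. So $1+B(L_j+L_{j+1})$ equals 1 at $\omega^j$ and is at most $-2$ at $\omega^l$ for $l\ne j$. Replacing $\omega^{j_t}$ by $z^t$ changes this value by at most $B\cdot2B\cdot B^2/M=\varepsilon$. At $y^x$, the new gate therefore has $h_g\in[1-\varepsilon,1+\varepsilon]$ if $j_t=j$, and $h_g\le-1$ otherwise.

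*Step 4: Evaluating the circuit.* A *signal with error $\delta$* for a Boolean function of $x$ is an available function whose value at $y^x$ is 0 when the Boolean function is false and lies in $[1-\delta,1+\delta]$ when it is true. Step 3 gives a signal with error $\varepsilon$ for each input bit $\mathbf 1(j_t=j)$. Adding the signals for the other values of $j_t$ gives a signal with the same error for its negation.

We process the circuit in topological order, maintaining signals for every wire and for its negation. Consider a circuit gate whose input signals have error $\delta\in[\varepsilon,1/50]$. For each of the four assignments to its two inputs, let $\phi$ and $\psi$ be the signals that assert the assigned values. Add the network gate

$$2\phi(y)+2\psi(y)-3+(\varepsilon/B)\,y_1.$$

At $y^x$, the gate for the actual assignment has $h_g$ within $4\delta+\varepsilon\le5\delta$ of 1. The other three have $h_g\le-1+2\delta+\varepsilon\le-1/2$. Adding the outputs over the assignments that make the circuit gate true gives a signal for its value with error $5\delta$. The remaining assignments give a signal for its negation. There are $s$ circuit gates, so the errors entering a gate are at most $5^{s-1}\varepsilon=1/50$, and the final error is at most $1/10$.

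Finally, let $\phi$ be the signal for the negation of $f(x)$, and set $h_\star(y)=2\phi(y)-1+(\varepsilon/B)y_1$. This completes (i). Only the terminal gates vanish at $y^x$, and their outputs are unused, so every $h_g$ is affine near $y^x$. This proves (ii). The network has $O(k^2+s)$ gates, and its coefficients have polynomially many digits. □

## 5 Two Parallel Flights

It remains to choose the weights $\mu_g$ so that the capacity with index $x$ places the bid prices at $y^x$. The next theorem is our main result.

**Theorem 6** *Given a circuit $f$ on $k\ge1$ bits, we can construct in polynomial time a two flight instance, a product $\star$ on the first flight, and positive integers $T,\bar c_1,\bar c_2$ with the following property. For every $x=0,\dots,2^k-1$, at the capacities $c^x=(\bar c_1+x,\bar c_2)$, product $\star$ is open if $f(x)=1$ and closed if $f(x)=0$. The second flight carries one product, the chain is acyclic, and the revenues lie in $[1,3]$.*

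*Proof.* Take the network of Lemma 5. By Lemma 4, $p^x=\pi^xA^x$ for a positive vector $\pi^x$. Each $J_j$ is nonnegative and has ones in its second column, so both entries in the second column of $A^x$ are at least $M$. Since $p^x_2=1$, we get $\pi^x\in(0,1)^2$.

Let $\gamma^x$ be the sum of the gradients $\nabla h_g(y^x)$ over the gates with $h_g(y^x)>0$. The entries of $\pi^x$, $\gamma^x$ and $(A^x)^{-1}$ are rationals whose lengths are bounded by a fixed polynomial in $k$ and the size of $f$, uniformly in $x$. We can therefore compute an integer $Q$ of polynomial length such that, for all $x$, the entries of $\gamma^x$ and $(A^x)^{-1}$ are at most $Q$ in absolute value and $\pi^x\in[1/Q,1-1/Q]^2$.

Give weight 1 to the terminal gates and weight $\mu=1/(4Q^3)$ to all other gates. By Lemma 5, the subdifferential of the convex function $\Psi=\sum_g\mu_gh_g^+$ at $y^x$ is

$$\{\mu\gamma^x+\pi A^x:\ \pi\in[0,1]^2\}.$$

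If $\|p-p^x\|\le\mu$, then $(p-\mu\gamma^x)(A^x)^{-1}$ is within $2Q(\mu+\mu Q)\le1/Q$ of $\pi^x$, and so lies in $[0,1]^2$. Hence $p$ is a subgradient of $\Psi$ at $y^x$, which means that $y^x$ minimizes $\Psi(y)-p\cdot y$.

Apply Lemma 3 with these weights. Set $\bar c_1=T/2-2^k$ and $\bar c_2=T/4$, so that $c^x=c(p^x)$. Every $c$ with $\|c-c^x\|\le\mu/6$ equals $c(p)$ for some $p$ with $\|p-p^x\|\le\mu$. The map $\eta(\cdot)$ is affine and invertible, and $\|y^x\|<2B$. By Lemma 3(iii), $\eta^x=\eta(y^x)$ is a local minimizer of $c\cdot\eta+TG(\eta)$. Since this function is convex,

$$\eta^x\text{ is an optimal bid price for every }c\text{ with }\|c-c^x\|\le\mu/6. \tag{Stability}$$

By Lemmas 3(ii) and 5(i), $d_\star(\eta^x)=\tau\kappa_\star h_\star(y^x)$ is negative if $f(x)=1$ and positive if $f(x)=0$. The result follows from Lemma 1. □

For example, if $f(x)$ is the last bit of $x$, then a product changes between open and closed with each of $2^k-1$ consecutive additional seats, although the instance has size polynomial in $k$. If we drop the capacity constraint on the second flight, then Theorem 2 applies and the pattern becomes an interval. The next corollary shows that Theorem 6 accounts for all possible patterns, up to a polynomial change in size.

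**Corollary 7** *(a) Let $f_k:\{0,\dots,2^k-1\}\to\{0,1\}$ for $k\ge1$. These functions have circuits of size polynomial in $k$ if and only if there are two flight instances of encoding length polynomial in $k$, including $T,\bar c_1,\bar c_2$, in which some product is open at $(\bar c_1+x,\bar c_2)$ exactly when $f_k(x)=1$.*

*(b) Given a two flight instance, a horizon, the second capacity and a range of integers for the first capacity, it is coNP-complete to decide whether a given product is open at every capacity in the range. This holds even when the product is open at both ends of the range.*

*Proof.* Theorem 7 of Feldman and Topaloglu (2017) and its proof show the following. As $u$ ranges over the optimal solutions of the Choice Based linear program, the vectors $(\sum_SP_{j,S}u_S,\ \sum_SR_{j,S}u_S)_{j\in N}$ range over the optimal solutions of an explicit linear program with $2|N|$ nonnegative variables and $m+|N|$ constraints.

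We have $R_{j,S}>0$ exactly when $j\notin S$. Thus, $j$ is open if and only if the variable representing $\sum_SR_{j,S}u_S$ has maximum zero over the optimal face of this program. This can be tested in polynomial time, which gives the "if" direction of (a) and membership in coNP. Theorem 6 gives the other direction of (a).

For hardness, take a Boolean formula on $k-2$ variables. Let $f(x)=0$ exactly when the two leading bits of $x$ are $01$ and the other bits satisfy the formula. In the instance of Theorem 6, product $\star$ is open at both ends of the range. It is open throughout if and only if the formula is unsatisfiable. □

## 6 Optimal Dynamic Policy

We now consider the stochastic problem with two flights. Let $V_t(c)$ be the optimal expected revenue with $t$ periods remaining and inventories $c\in\mathbb Z^2_+$. Then $V_0=0$ and

$$V_t(c)=V_{t-1}(c)+\max_S\sum_{j\in S}P_{j,S}\big\{r_j+V_{t-1}(c-a_j)-V_{t-1}(c)\big\}, \tag{Dynamic}$$

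where $S$ may only contain products whose flight has a seat left. For $c\ge(1,1)$, let $\Delta V_t(c)$ be the vector with entries $V_t(c)-V_t(c-e_q)$ for $q=1,2$. The maximizers above are then the subsets with $\ell(S,\Delta V_{t-1}(c))=0$.

The usual $O(\sqrt t)$ gap between the linear program and the dynamic program does not control these first differences. The next lemma supplies the required estimate. All constants hidden in $O(\cdot)$ are absolute.

**Lemma 8** *Consider a two flight instance with revenues in $[1,3]$ and $\sum_j\lambda_j\le3/4$. Let $\eta\in[1/2,3/2]^2$, $b\in[1/4,1]^2$ and $\xi\in(0,1/8]$. Assume that $\eta$ is an optimal bid price for horizon 1 at every capacity vector within distance $\xi$ of $b$. Assume also that each flight has a product with $\lambda_j\ge1/8$ and $d_j(\eta)\le-1/2$. Then, for integers $t\ge16/\xi$ and integer vectors $c$ with $\|c-tb\|\le1$,*

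$$\|\Delta V_t(c)-\eta\|=O(\xi^{-5}\,t^{-1/10}).$$

*Proof.* Let $U_t(c)=c\cdot\eta+tG(\eta)-V_t(c)$. The Dynamic equations become

$$U_t(c)=\min_S\big\{\ell(S,\eta)+\mathbb E\,U_{t-1}(\text{next inventory})\big\},\qquad U_0(c)=c\cdot\eta.$$

Thus, $U_t(c)\ge0$ is the least expected cost when offering $S$ costs $\ell(S,\eta)\in[0,4]$ and each unsold seat on flight $q$ costs $\eta_q$. We need to bound $|U_t(c)-U_t(c-e_q)|$.

*Step 1: If $\|c/t-b\|\le\xi$, then $U_t(c)=O(\sqrt t)$.* Let $u$ solve the Choice Based linear program for $t$ and $c$. The bid price $\eta$ is optimal for this problem and is strictly positive. By complementary slackness, $u$ only uses subsets of cost zero, and its expected sales per period are exactly $c/t\in[1/8,1]^2$.

Sample a subset from $u$ independently in each period. Ignoring the capacities, let $D$ be the largest deviation of the cumulative sales from their mean, over both flights and all $t$ periods. Doob's inequality gives $\mathbb E D^2\le2t$. Follow this policy until a flight sells out, and offer nothing afterwards. Since the mean sales rates are at least $1/8$, at most $8D$ periods remain when a flight sells out. At most $9D$ seats on each flight stay unsold. The cost is therefore $O(D)$, which proves the claim.

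*Step 2: If $\|c/t-b\|\le\xi/2$, then $U_t(c)=O(\xi^{-2}t^{2/5})$.* Let $t'=\lceil t^{4/5}\rceil$. Follow the policy of Step 1 for $t-t'$ periods and then act optimally. Let $D$ now refer to these first $t-t'$ periods.

If $D\le\xi t'/2$, then no flight sells out and no cost is incurred in these periods. Moreover, the remaining inventory divided by $t'$ is within $\xi$ of $b$, so the remaining expected cost is $O(\sqrt{t'})$ by Step 1. The event $D>\xi t'/2$ has probability at most $8t/(\xi t')^2$, and the total cost is always $O(t)$. Hence $U_t(c)=O(\sqrt{t'}+t^2/(\xi t')^2)=O(\xi^{-2}t^{2/5})$.

*Step 3: Coupling.* Let $t$ and $c$ be as in the lemma, and let $c',c''$ be the vectors $c,c-e_q$ in either order. Both are within $2\le\xi t/8$ of $tb$. Put $H=\lfloor\xi t/8\rfloor$, so that $H\ge2$ and $H\ge\xi t/16$. After $s\le H$ periods, any inventory reachable from $c'$ or $c''$ is within $\xi t/4\le\xi(t-s)/2$ of $(t-s)b$. Thus, neither flight sells out in these periods, and Step 2 applies to every such inventory.

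Start a leader at $c'$ under an optimal policy. Start a follower at $c''$, and let it offer the same subsets as the leader for $H$ periods. We couple the sales as follows. A sale on the flight other than $q$ occurs in both systems or in neither. Given that there is no such sale, the systems decide independently between a sale on flight $q$ and no sale, with the correct conditional probabilities. Once the inventories agree, the systems have identical sales.

Each system has the correct transition law given the joint history, and both incur the same costs. The recursion for $U$ holds with equality for the leader and as an inequality for the follower. By Step 2,

$$U_t(c'')-U_t(c')\le O(\xi^{-2}t^{2/5})\cdot\mathbb P\{\text{the inventories differ after $H$ periods}\}.$$

Let $X_s$ be the absolute difference of the inventories on flight $q$. It starts at 1, is absorbed at 0, and otherwise moves up or down by one with equal probabilities. Call a period *good* if the offered subset contains the product on flight $q$ specified in the lemma. In a good period, the probability $P$ of a sale on flight $q$ is at least $1/8$, and the probability $P_0$ of no sale is at least $1/4$. Before absorption, $X$ then moves with probability $2PP_0/(P+P_0)\ge1/8$. By the Loss equation, any other period costs at least $1/16$, so the expected number of such periods is at most $16\,U_t(c')$.

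Let $L=\lceil\sqrt H\rceil$, and let $\nu$ be the minimum of $H$ and the first time that $X$ reaches $0$ or $L$. Optional stopping gives $\mathbb EX_\nu=1$, so $\mathbb P\{X_\nu=L\}\le1/L$ and $\mathbb EX_\nu^2\le L$. Since $X_s^2$ minus the number of moves is a martingale, the expected number of moves up to $\nu$ is at most $L$. The expected number of good periods up to $\nu$ is thus at most $8L$, and $\mathbb E\nu\le8L+16\,U_t(c')$. The probability that the inventories still differ is at most

$$\mathbb P\{X_\nu=L\}+\mathbb P\{\nu=H\}\le\frac1L+\frac{8L+16\,U_t(c')}{H}=O(\xi^{-3}t^{-1/2}).$$

We obtain $U_t(c'')-U_t(c')\le O(\xi^{-5}t^{-1/10})$ for both orders of $c'$ and $c''$, as required. □

In the next theorem, we apply this estimate to the instance of Theorem 6.

**Theorem 9** *For the instance in Theorem 6, we can compute in polynomial time an integer $\theta_0$ such that the following holds for all integers $\theta\ge\theta_0$ and all $x=0,\dots,2^k-1$. With $\theta T$ periods remaining and inventories $\theta c^x$, every optimal subset in the Dynamic equations contains product $\star$ if $f(x)=1$, and none contains it if $f(x)=0$.*

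*Proof.* Use Lemma 8 with $\eta=\eta^x$, $b=c^x/T$, $\xi=\mu/(6T)$, $t=\theta T-1$ and $c=\theta c^x$. Its assumptions follow from Lemma 3 and the Stability property, and $\|c-tb\|=\|b\|\le1$. Once $\theta T-1\ge16/\xi$, we get

$$\|\Delta V_{\theta T-1}(\theta c^x)-\eta^x\|=O(\xi^{-5}\theta^{-1/10}).$$

In a two flight instance, the iterates that define $v(\eta)$ are 1-Lipschitz in $\eta$, so $d_\star$ is 2-Lipschitz. Also, $|d_\star(\eta^x)|\ge\tau\kappa_\star/10$. The numbers $\xi$, $\tau$ and $\kappa_\star$ have polynomial length and do not depend on $x$. We can therefore compute $\theta_0$ of polynomial length such that, for $\theta\ge\theta_0$, the function $d_\star$ has the same strict sign at $\Delta V_{\theta T-1}(\theta c^x)$ as at $\eta^x$. The result follows from the Loss equation. □

Thus, in a single period and with the inventory of the second flight fixed, every optimal policy can be forced to change the status of a product at least $2^k-1$ times as the inventory of the first flight varies, in an instance of size polynomial in $k$. On one flight, Feldman and Topaloglu (2017) show that one change suffices.

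## 7 Conclusions

Under the Markov chain choice model, the choice based linear program opens each product on an interval of capacities when there is one resource. With a second flight that carries a single product, the opening pattern can be the truth table of any circuit, and the optimal dynamic policy inherits this pattern after scaling. The compact linear program of Feldman and Topaloglu (2017) is therefore, in the sense of Corollary 7, all the structure that these patterns have in general.

Our instances use long horizons, large capacities and small revenue margins. The results do not rule out threshold policies that are nearly optimal, or structural results for special transition matrices. Also, Theorem 9 prescribes the dynamic policy at inventories that are $\theta$ seats apart. Whether instances of polynomial size can prescribe it at every seat, as Theorem 6 does for the linear program, remains open.
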